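\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\clip}{\operatorname{clip}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}

\title{Lipschitz-Preserving Universal Approximation\\ by Group CNNs without Amenability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group convolutional neural networks (CNNs) approximate Lipschitz equivariant maps on compact sets of inputs. The approximating network, however, may be far less stable than its target. We ask whether it can keep the Lipschitz constant of the target on the whole input space. The usual way to localize an operator without increasing its norm is to average over large windows, which requires an amenable group. We show that no such assumption is needed. On every second countable locally compact group and for all $1\le p\le q\le\infty$, each $L$-Lipschitz equivariant map from $L^p$ to $L^q$ is a limit of globally $L$-Lipschitz three-layer CNNs with compactly supported filters. Here the exponent $\infty$ stands for $\mathcal C_0$. Two ReLU layers suffice on discrete groups, and the condition $p\le q$ is necessary on every non-compact group. The result is a non-linear analogue of Kaplansky's density theorem that holds for every exponent.
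\end{abstract}

%--------------------------------------------
\section{Introduction}

A universal approximation theorem guarantees that a network can match the values of a target map on a compact set of inputs. Many uses of networks depend on more than these values. Robustness to perturbations, invertibility of residual blocks and convergence of iterations with a learned denoiser all rest on a bound for the Lipschitz constant. The bound must hold for all inputs, and its exact value matters, since a constant slightly above one can make an iteration diverge.

For data with symmetry, the standard models are group convolutional neural networks (CNNs). \citet{ks} approximate Lipschitz equivariant maps between function spaces by group CNNs. They allow non-compact groups, and one of their examples, the Lorentz group, is not amenable. Their theorem assumes that the target is Lipschitz, but it says nothing about the Lipschitz constant of the network. This suggests the following question: \emph{can the CNN be chosen exactly as stable as its target, and does the answer depend on the group?}

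Their method is to approximate the generator of the target, that is, its output at a base point, and to spread the result over the group by equivariance. When outputs are measured in the supremum norm, a map and its generator have the same Lipschitz constant. In $L^2$ and the other integral norms they do not, because the responses at all positions add up. A CNN sees only a bounded window, and merely cutting the generator down to a window can destroy stability. Already for a linear filter on $\ell^2(\mathbb Z)$, this replaces a bounded multiplier by its partial Fourier sums, which can be unbounded. Fej\'er averaging repairs the defect on $\mathbb Z$, but it relies on windows with small boundary, and a non-amenable group has none.

In this paper, we prove that the answer is nevertheless positive for every group and every $L^p$ norm. In place of windows with small boundary we use a non-linear preprocessing step. Nearby parts of the input compete, so that only a bounded mass survives in each window, however large the window is. This step can be carried out locally with Lipschitz constant arbitrarily close to one.

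\subsection{Related Works}

\textbf{Universal approximation for equivariant maps.}
\citet{yarotsky} treated translations and planar rigid motions. \citet{ks} introduced generators and the conversion of fully-connected networks into CNNs, and their Theorem 14 is our starting point. \citet{sonoda} gave a constructive approach through ridgelet transforms, and \citet{pacini} studied the role of depth. These results concern the approximation error and do not preserve a Lipschitz bound.

\textbf{Universal approximation under Lipschitz constraints.}
Scalar functions of finitely many variables were treated by \citet{anil} and \citet{eckstein}, and a class of vector-valued maps by \citet{pesquet}. Recently, \citet{goujon} and \citet{murari} proved universality in finite dimension for networks that are $1$-Lipschitz by construction. \citet{furuya} approximated $1$-Lipschitz operators on a Hilbert space by $1$-Lipschitz encoder--decoder models. Such models have finite-dimensional range, so on $L^2(G)$ with $G$ non-compact they are equivariant only when they vanish. We require exact equivariance, a bounded receptive field and the exact Lipschitz bound at the same time. Our bound is on the network as a whole; we do not claim that it can be certified layer by layer.

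\textbf{Approximation of linear convolution operators.}
By the density theorem of \citet{kaplansky}, every equivariant linear contraction of $L^2(G)$ is a strong limit of contractive convolutions with compactly supported filters. For $1<p<\infty$ with $p\neq2$, even the weaker statement that every convoluter is a pseudo-measure has been proved only under assumptions on $G$, such as amenability \citep{herz} or the approximation property \citep{cowling,ds}. The latter property fails for $\mathrm{SL}_3(\R)$ and $\mathrm{SL}_3(\mathbb Z)$ \citep{ls}. Our theorem covers these groups and non-linear targets. Our approximants are non-linear even for a linear target, so the theorem does not settle the linear problem.

\textbf{Borrowed techniques.}
Our competition rule is a smoothed vertex-cover relaxation, and its estimate in all $L^p$ norms is in the spirit of completely accretive operators \citep{bc}. Separating clusters by a pigeonhole argument over scales is familiar from concentration compactness \citep{lions}. We also use Gaussian smoothing \citep{bogachev} and the approximation of derivatives by shallow networks \citep{pinkus}. The obstruction for $p>q$ adapts the translation argument of \citet{hormander}.

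\subsection{Paper Organization and Our Contributions}

Section \ref{sec:local} defines local maps and states the localization theorem, which is the main step: every Lipschitz equivariant map is a limit of local ones with the same constant. Section \ref{sec:cnn} defines group CNNs and converts local maps into CNNs, again without increasing the constant. Section \ref{sec:uat} derives the universal approximation theorems on groups and homogeneous spaces, and determines exactly the exponents for which they hold. Section \ref{sec:concl} lists open questions. The longer proofs are in the appendices.

%--------------------------------------------
\section{Equivariance and Locality}\label{sec:local}

\subsection{Preliminaries}

\textbf{Groups and windows.}
Throughout, $G$ is a second countable locally compact Hausdorff group with identity $1$ and left Haar measure $\nu$. We write $dg$ for $d\nu(g)$. The group need not be unimodular. A \emph{window} is a compact neighborhood $B$ of $1$ with $B=B^{-1}$. Thus $h\in gB$ if and only if $g\in hB$.

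\textbf{Function spaces.}
Fix numbers $n$ and $n'$ of input and output channels, and let $[n]=\{1,\dots,n\}$. We set
\[
X_p:=L^p(G\times[n])\quad(1\le p<\infty),\qquad X_\infty:=\mathcal C_0(G\times[n]),
\]
and define $Y_q$ in the same way with $n'$ channels. We regard their elements as vector-valued functions on $G$. The symbol $|\cdot|$ denotes the $\ell^p$ norm of an input vector or the $\ell^q$ norm of an output vector. We write $\|x\|_{p,B}:=\|\one_Bx\|_p$, and $\mathcal C_c$ for the continuous functions with compact support. Functions from $\R$ to $\R$ act on vectors coordinatewise.

\textbf{Equivariant maps.}
The group acts isometrically by $(g\cdot x)(h):=x(g^{-1}h)$. A map $F:X_p\to Y_q$ is \emph{equivariant} if $F[g\cdot x]=g\cdot F[x]$ for all $g$ and $x$. For $E\subset X_p$ we write
\[
\|F\|_E:=\sup_{x\in E}\|F[x]\|_q,\qquad
\Lip(F):=\sup_{x\ne y\in X_p}\frac{\|F[x]-F[y]\|_q}{\|x-y\|_p}.
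\]
The second supremum runs over the whole input space. We use the following condition on $p,q\in[1,\infty]$.
\begin{itemize}
\item[(C)] Either $p\le q$, or $G$ is compact.
\end{itemize}

\subsection{Local Equivariant Maps}

\begin{df}[Local Map]
A map $\Theta$ is local if there are a window $D$ and a function $f$, called the generator, such that
\[
\Theta[x](g)=f\big((g^{-1}\cdot x)|_D\big)\qquad(g\in G).
\]
We then write $\Theta=\Theta_f$. A local map on $X_p$ is regular if $f:L^p(D\times[n])\to\R^{n'}$ is bounded and Lipschitz, and $f(0)=0$.
\end{df}

Local maps are equivariant, and compositions of local maps are local. We abbreviate $f(x|_D)$ to $f(x)$.

\begin{thm}[Localization Theorem]\label{thm:loc}
Assume (C). Let $F:X_p\to Y_q$ be equivariant with $F[0]=0$ and $\Lip(F)\le1$. For every compact $E\subset X_p$ and $\epsilon>0$, there is a regular local map $\Theta:X_p\to Y_q$ with $\Lip(\Theta)\le1$ and $\|F-\Theta\|_E\le\epsilon$.
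\end{thm}

The proof is given in Appendices \ref{app:sparse} and \ref{app:loc}.

\textbf{Remarks on amenability.}
For a discrete group and $p=q$, the obvious candidate for $\Theta$ is
\[
x\longmapsto\frac1{|B|}\sum_{g\in G}\one_{gB}\,F[\one_{gB}x].
\]
It is local and $1$-Lipschitz. If $F$ is the right translation by $s\in G$, however, it equals $F$ times $|B\cap Bs|/|B|$. Hence this formula works for all $F$ only if $G$ has F\o lner sets.

Our proof instead has two steps. The first maps every input into the set
\begin{equation}\label{eq:U}
\mathcal U(K,N):=\{y\in X_p:\ \|y\|_{p,gK}\le N\text{ for all }g\in G\},
\end{equation}
while almost fixing $E$. The essential point is that $N$ does not depend on the window $K$. After smoothing and thresholding, an element of $\mathcal U(K,N)$ has boundedly many bumps in each translate of $K$. At all but boundedly many scales these bumps form well-separated clusters, and then $F$ can be applied to each cluster on its own. The second step averages over many scales.

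%--------------------------------------------
\section{Group Convolutional Neural Networks}\label{sec:cnn}

\subsection{Networks and Activation Functions}

\begin{df}[Group CNN]
A biased convolution from $m$ to $m'$ channels is a map
\[
C[x](g)=\int_G w(g^{-1}h)\,x(h)\,dh+b,\qquad w\in\mathcal C_c(G;\R^{m'\times m}),\quad b\in\R^{m'}.
\]
A CNN with $\ell$ layers and activation function $\rho$ is a composition $\Phi=C_\ell\circ\rho\circ\cdots\circ\rho\circ C_1$ in which each $C_i$ is a biased convolution.
\end{df}

These are the networks of \citet{ks} with finitely many channels and with continuous, compactly supported filters. They are local maps. Because of the biases, hidden features need not decay at infinity.

\begin{df}[Admissible Activation]
A function $\rho:\R\to\R$ is admissible if it is Lipschitz, not affine, and continuously differentiable outside a finite set.
\end{df}

Examples are ReLU, leaky ReLU, the sigmoid, $\tanh$, softplus and GELU.

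\subsection{Lipschitz Conversion Theorem}

\begin{thm}[Lipschitz Conversion Theorem]\label{thm:conv}
Assume (C), and let $\rho$ be admissible. Let $\Theta:X_p\to Y_q$ be a regular local map with $\Lip(\Theta)\le1$. For every compact $E\subset X_p$ and $\epsilon>0$, there is a three-layer CNN $\Phi:X_p\to Y_q$ with $\Lip(\Phi)\le1$ and $\|\Theta-\Phi\|_E\le\epsilon$. If $G$ is discrete and $\rho$ is ReLU, two layers suffice.
\end{thm}

The proof is given in Appendix \ref{app:conv}. A uniform approximation of the generator gives no control of $\Lip(\Phi)$. We therefore smooth $\Theta$ with stationary noise, which does not increase its Lipschitz constant, and then approximate the smoothed generator together with its derivative.

%--------------------------------------------
\section{Universal Approximation Theorems with Lipschitz Bounds}\label{sec:uat}

\subsection{Universal Approximation Theorem on Groups}

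\begin{thm}[Lipschitz-Preserving Universal Approximation by CNNs]\label{thm:main}
Assume (C), and let $\rho$ be admissible. Let $F:X_p\to Y_q$ be a Lipschitz equivariant map. For every compact $E\subset X_p$ and $\epsilon>0$, there is a three-layer CNN $\Phi:X_p\to Y_q$ such that
\[
\|F-\Phi\|_E\le\epsilon\qquad\text{and}\qquad\Lip(\Phi)\le\Lip(F).
\]
If $G$ is discrete and $\rho$ is ReLU, two layers suffice.
\end{thm}

\begin{proof}
The function $F[0]$ is invariant, hence constant on $G$, and it can be absorbed into the last bias. We may thus assume $F[0]=0$ and, unless $F=0$, that $\Lip(F)=1$. Now apply Theorem \ref{thm:loc} and then Theorem \ref{thm:conv}.
\end{proof}

Conversely, a pointwise limit of $L$-Lipschitz CNNs is equivariant and $L$-Lipschitz. So Theorem \ref{thm:main} identifies the closure of the $L$-Lipschitz CNNs exactly.

\textbf{Firmly nonexpansive maps.}
A map $F:X_2\to X_2$ is firmly nonexpansive if $2F-\mathrm{id}$ is $1$-Lipschitz. This is the condition imposed on learned denoisers by \citet{pesquet}. Applying Theorem \ref{thm:main} to $2F-\mathrm{id}$ shows that every equivariant map of this kind is a limit of firmly nonexpansive residual networks $(\mathrm{id}+\Phi)/2$.

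\textbf{Inapplicable cases.}
Condition (C) cannot be weakened, even if an arbitrarily large Lipschitz constant is allowed.

\begin{prp}[Necessity of (C)]\label{prp:neg}
Let $G$ be non-compact and $p>q$. Then there is a non-zero Lipschitz equivariant map from $X_p$ to $Y_q$, but every CNN that is a Lipschitz map from $X_p$ to $Y_q$ is zero, whatever its depth.
\end{prp}

The proof is given in Appendix \ref{app:neg}.

\subsection{Universal Approximation Theorem on Homogeneous Spaces}

Let $H_{\mathcal S}$ and $H_{\mathcal T}$ be compact subgroups of $G$. Equip $\mathcal S=G/H_{\mathcal S}\times[n]$ and $\mathcal T=G/H_{\mathcal T}\times[n']$ with the invariant measures induced by $\nu$. As in \citet{ks}, a convolution between such spaces is an integral operator with a $G$-invariant kernel. We again read $L^\infty$ as $\mathcal C_0$.

\begin{cor}[Homogeneous Spaces]\label{cor:hom}
Theorem \ref{thm:main} holds for Lipschitz equivariant maps $F:L^p(\mathcal S)\to L^q(\mathcal T)$, with hidden layers indexed by $G$ and finitely many channels.
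\end{cor}

\begin{proof}
For a compact subgroup $H$, let $\iota$ pull functions on $G/H$ back to $G$, and let $\Pi$ average over the cosets $gH$. Both maps are equivariant, $\iota$ is an isometry, and $\Pi\iota=\mathrm{id}$. Moreover $\Pi$ is a contraction, since right translations by $H$ preserve $\nu$. Apply Theorem \ref{thm:main} to $\iota F\Pi$ on $\iota(E)$, and let $\Phi$ be the resulting CNN. Then $\Pi\Phi\iota$ has the required error and Lipschitz constant. The maps $\iota$ and $\Pi$ are absorbed into the first and last kernels by averaging these over $H_{\mathcal S}$ and $H_{\mathcal T}$.
\end{proof}

\textbf{Applicable cases.}
The corollary covers the translation and Euclidean groups on $\R^d$ and the affine group acting on itself. Among non-amenable actions, it covers the Lorentz group on hyperbolic space, $\mathrm{GL}_d(\R)$ on positive definite matrices, the automorphism group of a regular tree on its vertices, and every countable group acting on itself.

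%--------------------------------------------
\section{Conclusion}\label{sec:concl}

We have shown that group CNNs can approximate a Lipschitz equivariant map without any loss of stability. On a non-compact group this holds from $L^p$ to $L^q$ exactly when $p\le q$, and the large-scale geometry of the group plays no role.

Two questions remain. First, we do not know whether two layers suffice on all non-discrete groups; our first layer serves only to bound the amplitude of the input. Second, our proof uses compactness and gives no useful bound on the receptive field or the number of channels. It is natural to ask whether such bounds must be worse on non-amenable groups.

%--------------------------------------------
\begin{thebibliography}{99}

\bibitem[Anil et~al.(2019)]{anil}
C.~Anil, J.~Lucas and R.~Grosse. Sorting out Lipschitz function approximation. \emph{ICML}, 2019.

\bibitem[B\'enilan and Crandall(1991)]{bc}
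P.~B\'enilan and M.~G. Crandall. Completely accretive operators. In \emph{Semigroup Theory and Evolution Equations}, Dekker, 1991.

\bibitem[Bogachev(1998)]{bogachev}
V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem[Cowling(1998)]{cowling}
M.~Cowling. The predual of the space of convolutors on a locally compact group. \emph{Bull. Austral. Math. Soc.} 57, 1998.

\bibitem[Daws and Spronk(2019)]{ds}
M.~Daws and N.~Spronk. On convoluters on $L^p$-spaces. \emph{Studia Math.} 245, 2019. arXiv:1308.1073.

\bibitem[Eckstein(2020)]{eckstein}
S.~Eckstein. Lipschitz neural networks are dense in the set of all Lipschitz functions. arXiv preprint, 2020.

\bibitem[Furuya et~al.(2026)]{furuya}
T.~Furuya, Y.~Korolev and T.~Yaguchi. Approximation of maximally monotone operators: a graph convergence perspective. arXiv:2605.12301, 2026.

\bibitem[Goujon(2026)]{goujon}
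A.~Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.

\bibitem[Herz(1973)]{herz}
C.~Herz. Harmonic synthesis for subgroups. \emph{Ann. Inst. Fourier} 23, 1973.

\bibitem[H\"ormander(1960)]{hormander}
L.~H\"ormander. Estimates for translation invariant operators in $L^p$ spaces. \emph{Acta Math.} 104, 1960.

\bibitem[Kaplansky(1951)]{kaplansky}
I.~Kaplansky. A theorem on rings of operators. \emph{Pacific J. Math.} 1, 1951.

\bibitem[Kumagai and Sannai(2020)]{ks}
W.~Kumagai and A.~Sannai. Universal approximation theorem for equivariant maps by group CNNs. arXiv:2012.13882, 2020.

\bibitem[Lafforgue and de~la Salle(2011)]{ls}
V.~Lafforgue and M.~de~la Salle. Noncommutative $L^p$-spaces without the completely bounded approximation property. \emph{Duke Math. J.} 160, 2011.

\bibitem[Lions(1984)]{lions}
P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 1, 1984.

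\bibitem[Murari et~al.(2026)]{murari}
D.~Murari, T.~Furuya and C.-B. Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.

\bibitem[Pacini et~al.(2025)]{pacini}
M.~Pacini, M.~Petrache, B.~Lepri, S.~Trivedi and R.~Walters. On universality of deep equivariant networks. arXiv:2510.15814, 2025.

\bibitem[Pesquet et~al.(2021)]{pesquet}
J.-C. Pesquet, A.~Repetti, M.~Terris and Y.~Wiaux. Learning maximally monotone operators for image recovery. \emph{SIAM J. Imaging Sci.} 14, 2021. arXiv:2012.13247.

\bibitem[Pinkus(1999)]{pinkus}
A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8, 1999.

\bibitem[Sonoda et~al.(2022)]{sonoda}
S.~Sonoda, I.~Ishikawa and M.~Ikeda. Universality of group convolutional neural networks based on ridgelet analysis on groups. arXiv:2205.14819, 2022.

\bibitem[Yarotsky(2022)]{yarotsky}
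D.~Yarotsky. Universal approximations of invariant maps by neural networks. \emph{Constr. Approx.} 55, 2022.

\end{thebibliography}

%=============================================
\appendix

\section{Local Sparsification}\label{app:sparse}

Let $X_p^A$ be the convex set of those $x\in X_p$ whose coordinates are all bounded by $A$ in absolute value. Recall the set $\mathcal U(K,N)$ from \eqref{eq:U}.

\begin{prp}[Sparsification]\label{prp:sparse}
Let $1\le p<\infty$ and $M,\epsilon>0$. There is $N\ge M$, depending only on $p,M,\epsilon$, with the following property. For every window $K$ and every $A>0$, there is a local map $P:X_p^A\to X_p^A$ such that
\begin{itemize}
\item[(P1)] $P$ is $(1+\epsilon)$-Lipschitz,
\item[(P2)] $\|P[x]-x\|_p\le\epsilon$ whenever $\|x\|_p\le M$,
\item[(P3)] $P[x]\in\mathcal U(K,N)$ for every $x$.
\end{itemize}
\end{prp}

We estimate Lipschitz constants along segments $x=(1-s)x_0+sx_1$ in $X_p^A$. A dot denotes $\partial/\partial s$, and each estimate is made at a fixed $s$. To an input $x$ we attach the finite measure $d\mu:=|x|^p\,d\nu$. Fix a non-increasing $C^1$ function $\psi$ with $\psi=1$ on $(-\infty,4]$, $\psi=0$ on $[5,\infty)$ and $|\psi'|\le2$.

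\subsection{Competition at One Scale}

The function $v$ in the next lemma measures how strongly a point is suppressed by its neighbors.

\begin{lem}[Competition]\label{lem:comp}
Let $1<p<\infty$ and $A,t>0$, and let $B$ be a window. There is a local map which sends $x\in X_p^A$ to a function $v:G\to[0,\infty)$ and has the following properties.
\begin{itemize}
\item[(a)] If $\|x\|_p^p\le t$, then $v\le1$.
\item[(b)] The set $T=\{v<2\}$ satisfies $\mu(T\cap gB)\le3t$ for all $g\in T$.
\item[(c)] Along every segment, $v(g)$ is $C^1$ in $s$, and $\|\dot v\,x\|_p\le20p\,\|\dot x\|_p$.
\item[(d)] If $\theta>0$ and a measurable set $S$ satisfies $\mu(S\cap hB)\le\theta t$ for all $h\in G$, then $\|\dot v\,x\|_{p,S}\le20p\,\theta^{1/p}\|\dot x\|_p$.
\end{itemize}
\end{lem}

\begin{proof}
Let $R:=nA^p\nu(B)/t$ and $\tau:=1/(1+2R)$. Define
\[
H[v](g):=\frac1t\int_{gB}\psi\big(v(g)+v(h)\big)\,d\mu(h),\qquad
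v_0:=0,\qquad v_{i+1}:=(1-\tau)v_i+\tau H[v_i].
\]
Then $0\le H\le R$ and $v_i\ge0$, and $x\mapsto v_i$ is local. We will take $v=v_i$ for a large $i$ that depends only on $p$ and $R$. If $\|x\|_p^p\le t$, then $H\le1$, which gives (a).

\emph{Convergence.} For a bounded function $v$, introduce the symmetric kernels
\[
a(g,h):=-\frac1t\,\psi'\big(v(g)+v(h)\big)\one_B(g^{-1}h),\qquad
b(g,h):=\frac1t\,\psi\big(v(g)+v(h)\big)\one_B(g^{-1}h).
\]
They satisfy $0\le a\le2/t$ and $0\le b\le1/t$. Put $\alpha(g):=\int a(g,h)\,d\mu(h)\le2R$. The derivative of the update with respect to $v$ is
\[
\mathcal Lu(g)=\big(1-\tau-\tau\alpha(g)\big)u(g)-\tau\int a(g,h)u(h)\,d\mu(h).
\]
The first coefficient is non-negative by the choice of $\tau$. Hence $\mathcal L$ has norm at most $1-\tau$ for the supremum norm, and the update is a $(1-\tau)$-contraction. Since $v_{i+1}-v_i=\tau(H[v_i]-v_i)$, we get $|H[v_i]-v_i|\le(1-\tau)^iR$. Also $H[v_i](g)=0$ wherever $v_i(g)\ge5$. So there is $i_0$, depending only on $R$, such that
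\begin{equation}\label{eq:H}
H[v_i]\le v_i+1\quad\text{and}\quad H[v_i]\le6\qquad(i\ge i_0).
\end{equation}
For $g,h\in T$ we have $\psi(v(g)+v(h))=1$. Thus $\mu(T\cap gB)/t\le H[v](g)<3$ for $g\in T$, which gives (b).

\emph{Sensitivity.} Since $p>1$, the density $|x|^p$ is $C^1$ in $s$, and its derivative is at most $p|x|^{p-1}|\dot x|$ in absolute value. By induction and dominated convergence, $v_i(g)$ is $C^1$ in $s$ with bounded derivative. With $a,b,\alpha,\mathcal L$ evaluated at $v_i$, we have
\[
\dot v_{i+1}=\mathcal L\dot v_i+\tau\phi_i,\qquad
\phi_i(g):=\int b(g,h)\,\partial_s|x(h)|^p\,dh.
\]
Let $m_i:=R$ for $i<i_0$ and $m_i:=6$ for $i\ge i_0$. Then $\int b(g,h)\,d\mu(h)=H[v_i](g)\le m_i$ for all $g$. H\"older's inequality gives
\[
|\phi_i(g)|^p\le p^pm_i^{p-1}\int b(g,h)|\dot x(h)|^p\,dh.
\]
The non-negative weights $1-\tau-\tau\alpha(g)$, $\tau a(g,h)\,d\mu(h)$ and $\tau$ have total mass one. By Jensen's inequality,
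\begin{equation}\label{eq:jensen}
\begin{aligned}
|\dot v_{i+1}(g)|^p\le{}&\big(1-\tau-\tau\alpha(g)\big)|\dot v_i(g)|^p+\tau\int a(g,h)|\dot v_i(h)|^p\,d\mu(h)\\
&+\tau p^pm_i^{p-1}\int b(g,h)|\dot x(h)|^p\,dh.
\end{aligned}
\end{equation}
Put $I_i:=\int|\dot v_i|^p\,d\mu=\|\dot v_ix\|_p^p$ and $I_i^S:=\int_S|\dot v_i|^p\,d\mu$. Both vanish for $i=0$. Integrate \eqref{eq:jensen} against $d\mu(g)$. By the symmetry of $a$, the second term cancels the term containing $\alpha$. By the symmetry of $b$, we obtain
\begin{equation}\label{eq:rec1}
I_{i+1}\le(1-\tau)I_i+\tau(pm_i)^p\|\dot x\|_p^p.
\end{equation}
Next integrate \eqref{eq:jensen} only over $S$, and drop the term containing $\alpha$. For every $h$ we have $\int_Sa(g,h)\,d\mu(g)\le2\theta$ and $\int_Sb(g,h)\,d\mu(g)\le\theta$. Therefore
\begin{equation}\label{eq:rec2}
I^S_{i+1}\le(1-\tau)I^S_i+\tau\theta\big(2I_i+p^pm_i^{p-1}\|\dot x\|_p^p\big).
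\end{equation}
It follows from \eqref{eq:rec1} and \eqref{eq:rec2} that $I_i\le c_i\|\dot x\|_p^p$ and $I_i^S\le c_i'\,\theta\|\dot x\|_p^p$, where the numerical sequences $c_i,c_i'$ depend only on $p$ and $R$, and
\[
c_i\to(6p)^p,\qquad c_i'\to2(6p)^p+p^p6^{p-1}.
\]
Both limits are less than $(20p)^p$. Any sufficiently large $i\ge i_0$ now gives (c) and (d).
\end{proof}

The constant in (c) is independent of $B$, but it is not small. We make it small by combining many scales and using (d).

\subsection{Proof of Proposition \ref{prp:sparse} for $p>1$}

Choose $k$ with $80p\,k^{1/p-1}\le\epsilon$, and let $\theta:=k^{1-p}$. Define
\[
t_k:=M^p,\qquad t_i:=3\theta^{-1}\sum_{l>i}t_l\quad(1\le i<k),\qquad N^p:=3\sum_{i=1}^kt_i.
\]
These numbers depend only on $p,M,\epsilon$, and every $t_i$ is at least $M^p$. Given $K$, let $K_0:=K$ and $K_i:=K_{i-1}^2$. Let $v^{(i)}$ be given by Lemma \ref{lem:comp} for the window $K_i$ and the threshold $t_i$, and put $T_i:=\{v^{(i)}<2\}$. Note that larger windows have smaller thresholds. We set
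\[
P[x]:=wx,\qquad w:=\frac1k\sum_{i=1}^k\psi\big(v^{(i)}+3\big)\in[0,1].
\]
The $i$-th summand and its derivative vanish outside $T_i$. If $\|x\|_p\le M$, then $w=1$ by (a), which gives (P2).

If $g\in T_i\cap hK_{i-1}$, then $hK_{i-1}\subset gK_i$. Hence (b) gives
\begin{equation}\label{eq:Ti}
\mu(T_i\cap hK_{i-1})\le3t_i\qquad\text{for all }h\in G.
\end{equation}
In particular, $\|P[x]\|_{p,hK}^p\le\sum_i\mu(T_i\cap hK)\le N^p$, which is (P3).

Let $S_i:=\bigcup_{l>i}T_l$. By \eqref{eq:Ti}, we have $\mu(S_i\cap hK_i)\le3\sum_{l>i}t_l\le\theta t_i$ for all $h$, so (d) applies to $v^{(i)}$ and $S_i$. The sets $T_i\setminus S_i$ are pairwise disjoint. Using (c) on these sets and (d) on $S_i$, we obtain
\begin{align*}
\|\dot w\,x\|_p
&\le\frac2k\Big(\sum_i\|\dot v^{(i)}x\|_{p,T_i\setminus S_i}^p\Big)^{1/p}+\frac2k\sum_i\|\dot v^{(i)}x\|_{p,S_i}\\
&\le40p\,\big(k^{1/p-1}+\theta^{1/p}\big)\|\dot x\|_p\le\epsilon\|\dot x\|_p.
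\end{align*}
Thus $\|w\dot x+\dot wx\|_p\le(1+\epsilon)\|\dot x\|_p$. Integrating over $s\in[0,1]$ gives (P1). \qed

\subsection{Proof of Proposition \ref{prp:sparse} for $p=1$}

Choose $\eta>0$ and $0<\theta<\min\{1,\epsilon\}$ with $(\eta M+\theta)M\le\epsilon$, and let $N:=\max\{M,\eta^{-1}\log(1/\theta)\}$. Given $K$ and $A$, let $B:=K^2$. Choose an integer $m$ so large that $\tau:=\eta/m$ satisfies $\tau nA\nu(B)\le1$. Define
\[
y_0:=x,\qquad L_i(g):=\|y_i\|_{1,gB},\qquad y_{i+1}:=(1-\tau L_i)\,y_i.
\]
The factors $1-\tau L_i$ lie in $[0,1]$, so $L_i$ is non-increasing in $i$. Along a segment, all these quantities are Lipschitz in $s$, and almost everywhere
\[
|\dot y_{i+1}(g)|\le\big(1-\tau L_i(g)\big)|\dot y_i(g)|+\tau|y_i(g)|\int_{gB}|\dot y_i(h)|\,dh.
\]
The integral of the last term over $g$ equals $\tau\int L_i|\dot y_i|\,d\nu$. Hence $\|\dot y_{i+1}\|_1\le\|\dot y_i\|_1$, and $x\mapsto y_m$ is $1$-Lipschitz. Moreover $y_m=wx$, where
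\[
w:=\prod_{i<m}(1-\tau L_i)\qquad\text{satisfies}\qquad1-\eta\|x\|_1\le w\le e^{-\eta L_m}.
\]
Set $P[x]:=(w-\theta)_+\,x$. The lower bound on $w$ gives (P2). If $w(h)>\theta$ for some $h\in gK$, then $\|P[x]\|_{1,gK}\le L_m(h)\le N$. Otherwise $P[x]$ vanishes on $gK$. This gives (P3). Finally, (P1) follows from the scalar inequality
\[
|(w-\theta)_+u-(w'-\theta)_+u'|\le|wu-w'u'|+\theta|u-u'|\qquad(w,w'\ge0).
\]
It is clear if $w$ and $w'$ lie on the same side of $\theta$. If $w>\theta\ge w'$, its left side equals $(w-\theta)|u|$, which is at most $(w|u|-w'|u'|)+\theta(|u'|-|u|)$. \qed

%--------------------------------------------
\section{Proof of Localization Theorem}\label{app:loc}

\subsection{Reductions}\label{app:red}

In Theorems \ref{thm:loc} and \ref{thm:conv}, it suffices to treat a finite set $E\subset\mathcal C_c$ and to find approximants that vanish at $0$ and have Lipschitz constants at most $1+\epsilon'$, with $\epsilon'>0$ arbitrarily small. Indeed, dividing by $1+\epsilon'$ restores the exact bound and changes the values on $E$ only slightly. Two $1$-Lipschitz maps that are close on a fine net of a compact set are close on that set, and the net can be taken in $\mathcal C_c$.

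Let $U$ be a window. Let $j\ge0$ be continuous and supported in $U$, with $j(u^{-1})=j(u)$ and $\int j\,d\nu=1$. The \emph{mollifier}
\[
Jx(g):=\int j(g^{-1}h)\,x(h)\,dh
\]
has a symmetric kernel with unit integrals. It is therefore a contraction for every exponent, and $Jx\to x$ in $X_p$ as $U$ shrinks. With $\kappa:=\max\{1,\|j\|_\infty\}$, Jensen's inequality gives
\begin{equation}\label{eq:kappa}
|Jx(g)|\le\kappa\|x\|_{p,gU}.
\end{equation}
The same facts hold on $Y_q$, and $J$ maps $X_p$ and $Y_q$ continuously into $\mathcal C_0$. By the Arzel\`a--Ascoli theorem, $J$ maps every $L^p$-bounded family with a common compact support to a relatively compact subset of $X_p$.

Let $\sigma(u):=\operatorname{sign}(u)(|u|-\delta)_+$ be the soft threshold at level $\delta>0$. Define
\[
Q:=\sigma\circ J,\qquad F_1:=\sigma\circ J\circ F\circ J.
\]
Both maps are equivariant and $1$-Lipschitz, and they vanish at $0$. We fix $U$ and $\delta$ so small that $\|F-F_1Q\|_E\le\epsilon$. For a window $B$, define the local map
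\[
\Psi_B[z](g):=F_1[\one_{gB}z](g).
\]
By \eqref{eq:kappa},
\begin{equation}\label{eq:pt}
|\Psi_B[z](g)-\Psi_B[z'](g)|\le\kappa\|z-z'\|_{p,gB}.
\end{equation}

\begin{lem}[Exactness on One Cluster]\label{lem:exact}
For every compact $B'\subset G$ and $N'>0$, there is a compact set $W(B',N')$ with the following property. If $B\supset W(B',N')$, $\|z\|_p\le N'$, and $z$ vanishes outside a left translate of $B'$, then $\Psi_B[z]=F_1[z]$.
\end{lem}

\begin{proof}
Consider all $u$ that vanish outside $B'$ and satisfy $\|u\|_p\le N'$. The functions $JF[Ju]$ form a relatively compact subset of $\mathcal C_0$. So all $F_1[u]$ vanish outside one compact set $\Omega$. Put $W(B',N'):=\Omega^{-1}B'$. By equivariance we may assume that $z$ vanishes outside $B'$. If $g\in\Omega$, then $B'\subset gB$, so $\one_{gB}z=z$. If $g\notin\Omega$, then both $F_1[\one_{gB}z](g)$ and $F_1[z](g)$ vanish.
\end{proof}

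\subsection{Averaging over Scales}

\begin{lem}[Localization on Sparse Inputs]\label{lem:avg}
Let $p\le q<\infty$ and $N>0$, and let $B_0$ be a window. There are windows $B_0\subset B_1\subset\dots\subset B_k$ and a window $K$ such that, with $\Psi:=\frac1k\sum_{i=1}^k\Psi_{B_i}$, the map $\Psi Q$ is $(1+\epsilon)$-Lipschitz from $\mathcal U(K,N)$ to $Y_q$.
\end{lem}

\begin{proof}
Let $r:=\lceil2(\kappa N/\delta)^p\rceil$, $N':=rN$ and $V:=U^2$. For a finite set $\Lambda\subset G$, let
\[
\mathcal Z(\Lambda):=\{z\in X_p:\ z=0\text{ outside }\Lambda V,\ \|z\|_p\le N'\}.
\]
We will use the following observation twice. Let $B$ be a window. Suppose that $\Lambda$ is divided into classes $\Gamma$ so that $\lambda^{-1}\lambda'\notin VB^2V$ whenever $\lambda$ and $\lambda'$ lie in different classes. Then the sets $\Gamma VB$ are pairwise disjoint; equivalently, no translate $gB$ meets two of the sets $\Gamma V$. If $z$ vanishes outside $\Lambda V$ and $z_\Gamma:=\one_{\Gamma V}z$, it follows that
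\begin{equation}\label{eq:split}
\Psi_B[z]=\sum_\Gamma\Psi_B[z_\Gamma],\qquad\Psi_B[z_\Gamma]=0\text{ outside }\Gamma VB.
\end{equation}

\emph{Step 1: a bound at every scale.} We claim that there is $C$ such that $\Psi_B$ is $C$-Lipschitz on $\mathcal Z(\Lambda)$ for all windows $B$ and all $\Lambda$ with $|\Lambda|\le r$.

The relatively compact set $J\mathcal Z(\{1\})$ contains a finite $\delta/(2\kappa r)$-net, say of size $n_0$. Each $u\in\mathcal Z(\Lambda)$ is a sum $\sum_{\lambda\in\Lambda}\lambda\cdot u_\lambda$ with $u_\lambda\in\mathcal Z(\{1\})$. So $J\mathcal Z(\Lambda)$ lies within distance $\delta/(2\kappa)$ of a set of at most $n_0^r$ functions $e$, each of norm at most $rN'$.

If $F_1[u](g)\ne0$, then $|JF[Ju](g)|>\delta$. By \eqref{eq:kappa}, we then have $|JF[e](g)|>\delta/2$ for one of these $e$. Since $\|JF[e]\|_q\le rN'$, Chebyshev's inequality shows that all $F_1[u]$ with $u\in\mathcal Z(\Lambda)$ vanish outside one set of measure at most $n_0^r(2rN'/\delta)^q$. The same is true of all $\Psi_B[z]$ with $z\in\mathcal Z(\Lambda)$, because $\one_{gB}z\in\mathcal Z(\Lambda)$. Together with \eqref{eq:pt}, this proves the claim with $C:=2\kappa n_0^{r/q}rN'/\delta$.

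\emph{Step 2: most scales have constant one.} Fix an integer $k\ge r^2C/\epsilon$. Choose windows successively so that
\[
B_{i+1}\supset VB_i^2V\cup W(B_iV,N')\qquad(0\le i\le k).
\]
Let $|\Lambda|\le r$. Call $i\in[k]$ \emph{bad} if $\lambda^{-1}\lambda'\in B_{i+1}\setminus B_{i-1}$ for some $\lambda,\lambda'\in\Lambda$. Each unordered pair makes at most two indices bad, so there are at most $r^2$ bad indices.

Suppose that $i$ is not bad. Since $B_{i-1}^2\subset B_{i+1}$, the relation $\lambda^{-1}\lambda'\in B_{i-1}$ is an equivalence relation on $\Lambda$. Its classes satisfy the hypothesis of \eqref{eq:split} for $B_i$. Each set $\Gamma V$ lies in a left translate of $B_{i-1}V$. For $z\in\mathcal Z(\Lambda)$, Lemma \ref{lem:exact} therefore gives $\Psi_{B_i}[z_\Gamma]=F_1[z_\Gamma]$. Using $p\le q$, we get for $z,z'\in\mathcal Z(\Lambda)$
\begin{equation}\label{eq:pq}
\|\Psi_{B_i}[z]-\Psi_{B_i}[z']\|_q\le\Big(\sum_\Gamma\|z_\Gamma-z'_\Gamma\|_p^q\Big)^{1/q}\le\|z-z'\|_p.
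\end{equation}
Hence the Lipschitz constant of $\Psi$ on $\mathcal Z(\Lambda)$ is at most $1+r^2C/k\le1+\epsilon$.

\emph{Step 3: sparse inputs split into such pieces.} Let $K$ be a window containing $B_{k+1}^rU$; in particular $K\supset VU$. Let $y,y'\in\mathcal U(K,N)$, and put $z:=Qy$, $z':=Qy'$ and $Z:=\{z\ne0\}\cup\{z'\ne0\}$. By \eqref{eq:kappa},
\begin{equation}\label{eq:mass}
\|y\|_{p,\lambda U}^p+\|y'\|_{p,\lambda U}^p>(\delta/\kappa)^p\qquad(\lambda\in Z).
\end{equation}
Choose a maximal set $\Lambda\subset Z$ for which the sets $\lambda U$ are pairwise disjoint. It is finite by \eqref{eq:mass}, and $Z\subset\Lambda V$ by maximality. By \eqref{eq:mass} and the choice of $r$, each translate $gB_{k+1}^r$ contains at most $r$ points of $\Lambda$.

Join $\lambda,\lambda'\in\Lambda$ by an edge if $\lambda^{-1}\lambda'\in B_{k+1}$. A connected component with more than $r$ points would have $r+1$ points within $r$ steps of one of them. So every component $\Gamma$ has at most $r$ points. Since $\|z\|_{p,\lambda V}\le\|y\|_{p,\lambda VU}\le N$, we have $z_\Gamma\in\mathcal Z(\Gamma)$, and likewise $z'_\Gamma\in\mathcal Z(\Gamma)$.

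The components satisfy the hypothesis of \eqref{eq:split} for each of $B_1,\dots,B_k$. Thus $\Psi[z]-\Psi[z']$ is the sum of the functions $\Psi[z_\Gamma]-\Psi[z'_\Gamma]$, which vanish outside the disjoint sets $\Gamma VB_k$. Apply Step 2 to each component and sum as in \eqref{eq:pq}. This gives
\[
\|\Psi[z]-\Psi[z']\|_q\le(1+\epsilon)\|z-z'\|_p\le(1+\epsilon)\|y-y'\|_p.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:loc}}

Choose $A,M>0$ so that every $x\in E$ lies in $X_p^A$ and has norm at most $M$. Let $\clip:X_p\to X_p^A$ truncate each coordinate to $[-A,A]$. This map is $1$-Lipschitz and fixes $E$. By Lemma \ref{lem:exact}, there is a window $B_0$ such that $\Psi_BQ=F_1Q$ on $E$ for all $B\supset B_0$.

If $G$ is compact, we take $\Theta:=\Psi_G\circ Q\circ\clip$ and note that $\Psi_G=F_1$. If $q=\infty$, we take $\Theta:=\Psi_{B_0}\circ Q\circ\clip$ and note that \eqref{eq:pt} then holds with $1$ in place of $\kappa$. In both cases $\Lip(\Theta)\le1$ and $\|F-\Theta\|_E\le\epsilon$.

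It remains to treat $p\le q<\infty$. Take $N$ from Proposition \ref{prp:sparse}, then $\Psi$ and $K$ from Lemma \ref{lem:avg}, and then $P$ from Proposition \ref{prp:sparse}. This order is possible because $N$ does not depend on $K$. Set
\[
\Theta:=\Psi\circ Q\circ P\circ\clip.
\]
By (P1), (P3) and Lemma \ref{lem:avg}, we have $\Lip(\Theta)\le(1+\epsilon)^2$. For $x\in E$, both $x$ and $P[x]$ lie in $\mathcal U(K,N)$, and $\Psi Q[x]=F_1Q[x]$. So (P2) gives $\|F-\Theta\|_E\le\epsilon+(1+\epsilon)\epsilon$.

In all cases $\Theta$ is local and vanishes at $0$. Its generator is Lipschitz by \eqref{eq:pt}. It is bounded by \eqref{eq:pt} as well, because the argument of each $\Psi_B$ has coordinates in $[-A,A]$. Finally, $\Theta$ is Lipschitz and maps $\mathcal C_c$ into $\mathcal C_c$, so it takes values in $Y_q$ also for $q=\infty$. The reductions of Appendix \ref{app:red} complete the proof. \qed

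%--------------------------------------------
\section{Proof of Lipschitz Conversion Theorem}\label{app:conv}

As explained in Appendix \ref{app:red}, we assume that $E\subset\mathcal C_c$ is finite.

\subsection{Two Lemmas}

\begin{lem}[Perturbation of Generators]\label{lem:pert}
Assume (C). Let $D$ be a window and $0<A'\le\infty$. Suppose that a generator $e$ is $\eta$-Lipschitz for $\|\cdot\|_{1,D}$ on the locally integrable functions with coordinates bounded by $A'$. Then for any two such functions,
\[
\|\Theta_e[y]-\Theta_e[y']\|_q\le C\eta\,\|y-y'\|_p,
\]
where $C$ depends only on $G,D,n,p,q$.
\end{lem}

\begin{proof}
The difference at $g$ is at most $\eta\|y-y'\|_{1,gD}$. The function $g\mapsto\|u\|_{1,gD}$ is bounded by a multiple of $\|u\|_p$ in $L^\infty$, by H\"older's inequality, and in $L^p$, by H\"older's inequality and Fubini's theorem. It is therefore bounded in $L^q$ for $q\ge p$, and for all $q$ if $G$ is compact.
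\end{proof}

\begin{lem}[Approximation in Lipschitz Norm]\label{lem:act}
Let $\rho$ be admissible.
\begin{itemize}
\item[(a)] Let $\varphi:\R^d\to\R^{n'}$ be $C^1$ and $\eta>0$. On any given ball, there is a finite sum $\sum_ic_i\,\rho(\langle a_i,\cdot\rangle+b_i)$ whose difference from $\varphi$ has supremum and Lipschitz constant at most $\eta$.
\item[(b)] On any bounded interval, the identity is a uniform limit of bounded $1$-Lipschitz functions $\beta:\R\to\R$ with $\beta(0)=0$ that have the form $\beta(u)=c_0+c_1\rho(au+b_1)+c_2\rho(au+b_2)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Choose a smooth compactly supported $\phi$ for which $\rho*\phi$ is not affine. Being Lipschitz, $\rho*\phi$ is not a polynomial. By \citet[Theorem 4.1]{pinkus}, networks with one hidden layer and a smooth non-polynomial activation approximate every $C^1$ function, together with its first derivatives, uniformly on compact sets. It remains to replace $\rho*\phi$ by the Riemann sums $\frac1m\sum_{i\in\mathbb Z}\phi(i/m)\,\rho(\cdot-i/m)$. On bounded intervals these converge uniformly. Their derivatives converge in $L^\infty$ on bounded intervals, since $\rho'$ is bounded and continuous outside a finite set.

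(b) Since $\rho$ is not affine, the function $\zeta:=\rho(\cdot+c)-\rho$ is non-constant for some $c$. It is bounded and Lipschitz. Choose a point $u_0$ of differentiability at which $|\zeta'(u_0)|$ is close to $\Lip(\zeta)$. For small $a>0$, take
\[
\beta(u):=\operatorname{sign}\big(\zeta'(u_0)\big)\,\frac{\zeta(u_0+au)-\zeta(u_0)}{a\Lip(\zeta)}.\qedhere
\]
\end{proof}

\subsection{Three Layers on General Groups}

\emph{Step 1: a generator on a Hilbert space.} Replace $\Theta$ by its composition $\Theta J_0$ with a narrow mollifier $J_0$. This changes the values on $E$ arbitrarily little. The new generator $f$ is bounded and Lipschitz on $L^2(D\times[n])$ for some window $D$, and $f(0)=0$. Moreover, the new map satisfies
\begin{equation}\label{eq:locL2}
\|\Theta[x]-\Theta[y]\|_q\le\|x-y\|_p\qquad\text{for all locally square-integrable }x,y.
\end{equation}
To see this, apply the original Lipschitz bound to $\chi J_0x$ and $\chi J_0y$, where $\chi\in\mathcal C_c$ and $0\le\chi\le1$. Let $\chi$ equal $1$ on larger and larger compact sets, and use locality.

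Fix a mollifier $J$, with window $U$, such that $J\Theta J^3$ is close to $\Theta$ on $E$. Then fix $\beta$ from Lemma \ref{lem:act}(b) such that
\begin{equation}\label{eq:ideal}
x\longmapsto J\,\Theta\big[J^2\beta(Jx)\big]
\end{equation}
is still close to $\Theta$ on $E$. This is possible because $\beta(Jx)-Jx$ is uniformly small and vanishes outside the support of $Jx$.

\emph{Step 2: smoothing with stationary noise.} Let $(e_i)$ be an orthonormal basis of $L^2(G\times[n])$, and let $\gamma_i$ be independent standard Gaussian variables. Put $\mathsf W(u):=\sum_i\gamma_i\langle u,e_i\rangle$ and $\xi:=\sum_i\gamma_iJe_i$. The operator $\one_BJ$ is Hilbert--Schmidt for compact $B$, so $\xi$ is almost surely locally square-integrable. Its law does not depend on the basis and is therefore $G$-invariant. For $\varsigma>0$, define
\[
f_1(z):=\E f(Jz+\varsigma\xi)\qquad\big(z\in L^2(DU\times[n])\big).
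\]
By invariance of the law, $\Theta_{f_1}[z](g)=\E\,\Theta[Jz+\varsigma\xi](g)$. By Minkowski's inequality, $\Theta_{f_1}$ satisfies \eqref{eq:locL2} too. Also $f_1\to f\circ J$ uniformly as $\varsigma\to0$. The Cameron--Martin formula \citep[Section 2.4]{bogachev} reads
\[
f_1(z+u)=\E\Big[f(Jz+\varsigma\xi)\exp\Big(\frac{\mathsf W(u)}{\varsigma}-\frac{\|u\|_2^2}{2\varsigma^2}\Big)\Big].
\]
Since $f$ is bounded, $f_1$ is Fr\'echet differentiable, with $f_1'(z)u=\varsigma^{-1}\E[f(Jz+\varsigma\xi)\mathsf W(u)]$. This derivative is bounded and Lipschitz in $z$, because $f$ is.

\emph{Step 3: finitely many filters.} Let $D'\supset DU^2$ be a window. Let $\mathcal V\subset L^1(D'\times[n])$ be the bounded convex set of functions whose coordinates are bounded by $\sup|\beta|$. Put $f_2:=f_1\circ J$, where $J$ is viewed as an operator from $L^1(D'\times[n])$ to $L^2(DU\times[n])$.

Take a fine finite partition of unity $(\chi_i)$ on $DU$, and points $g_i\in\operatorname{supp}\chi_i$. The kernel $\sum_i\chi_i(g)\,j(g_i^{-1}h)$ is uniformly close to $j(g^{-1}h)$. It thus defines a finite-rank operator $\tilde J$ with $\|J-\tilde J\|$ arbitrarily small. The derivative of $f_2-f_1\circ\tilde J$ at $y$ is
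\[
\big(f_1'(Jy)-f_1'(\tilde Jy)\big)J+f_1'(\tilde Jy)(J-\tilde J).
\]
By Step 2, both $f_2-f_1\circ\tilde J$ and its derivative are $O(\|J-\tilde J\|)$ uniformly on $\mathcal V$.

Now $f_1(\tilde Jy)$ is a $C^1$ function of the finitely many vectors $\int j(g_i^{-1}h)\,y(h)\,dh$, and these stay bounded for $y\in\mathcal V$. By Lemma \ref{lem:act}(a), for every $\eta>0$ there is a function
\[
f_3(y)=\sum_{i=1}^mc_i\,\rho\Big(\int\langle w_i(h),y(h)\rangle\,dh+b_i\Big),\qquad w_i\in\mathcal C_c,\quad\operatorname{supp}w_i\subset D',
\]
such that $f_2-f_3$ has supremum and Lipschitz constant at most $\eta$ on $\mathcal V$.

\emph{Step 4: the network.} Define
\[
\Phi[x]:=J\big(\Theta_{f_3}[\beta(Jx)]-f_3(0)\big).
\]
This is a three-layer CNN with $\Phi[0]=0$. Its first and third filters are constant matrices times $j$, and its second filter is formed from the $w_i$ and the coefficients of $\beta$. Write $\Theta_{f_3}=\Theta_{f_1}J+\Theta_{f_3-f_2}$. By Step 2 and Lemma \ref{lem:pert}, we have $\Lip(\Phi)\le1+C\eta$. Since $\Phi$ maps $\mathcal C_c$ into $\mathcal C_c$, it maps $X_p$ into $Y_q$.

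For small $\varsigma$ and $\eta$, the generator $f_3-f_3(0)$ is uniformly close to $f\circ J^2$ on $\mathcal V$. So for $x\in E$, the function $\Phi[x]$ is uniformly close to \eqref{eq:ideal}. Both vanish outside the compact set $(\operatorname{supp}x)UD'U$, which does not depend on $\varsigma$ or $\eta$. Hence they are close in $Y_q$. \qed

\subsection{Two Layers on Discrete Groups}

Let $G$ be discrete, so that the generator $f$ is a function of finitely many variables. By locality, \eqref{eq:locL2} holds for all functions $x,y$. We modify $f$ four times. Each modification can be made arbitrarily small at $0$ and at the finitely many patches $(g^{-1}\cdot x)|_D$ with $x\in E$ and $g\in G$.

First, apply to every input coordinate a periodic $1$-Lipschitz function that equals the identity on a large interval around $0$. This preserves \eqref{eq:locL2} and makes $f$ periodic in each variable.

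Second, replace $\Theta[x]$ by $\E\,\Theta[x+\xi]$, where the coordinates of $\xi$ are independent and have the Fej\'er density of a high order on one period. This preserves \eqref{eq:locL2} and replaces $f$ by a Fej\'er mean, which is a trigonometric polynomial $\sum_ic_i\cos(\langle w_i,\cdot\rangle+b_i)$.

Third, replace $\Theta[x]$ by $\E\,\Theta[(1+\varsigma\gamma)x]$, where $\gamma$ is a single standard Gaussian variable and $\varsigma>0$ is small. The Lipschitz constant becomes at most $\E|1+\varsigma\gamma|\le1+\varsigma$. The generator becomes
\[
\sum_ic_i\,\varphi_i(\langle w_i,\cdot\rangle),\qquad\varphi_i(u):=e^{-\varsigma^2u^2/2}\cos(u+b_i).
\]

Fourth, each $\varphi_i$ is a Schwartz function. It can therefore be approximated on all of $\R$, both uniformly and in Lipschitz constant, by compactly supported piecewise linear functions with finitely many pieces. These are finite linear combinations of shifted ReLUs. By Lemma \ref{lem:pert} with $A'=\infty$, this replacement increases the Lipschitz constant arbitrarily little.

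Subtracting the value of the generator at $0$ gives a two-layer ReLU CNN $\Phi$ with $\Phi[0]=0$. For $x\in E$, its output is uniformly close to that of the original map, and both vanish outside the finite set $(\operatorname{supp}x)D$. This completes the proof of Theorem \ref{thm:conv}. \qed

%--------------------------------------------
\section{Proof of Proposition \ref{prp:neg}}\label{app:neg}

Fix $x_0\in\mathcal C_c$ with $\|x_0\|_p=1$, and let $S$ be its support. In one output channel, put
\[
F[x](g):=\big(\tfrac13-\|x-g\cdot x_0\|_p\big)_+,
\]
and let the other channels vanish. This map is equivariant, and $F[x_0]\ne0$. If $F[x]$ is positive at $g$ and at $h$, then $\|g\cdot x_0-h\cdot x_0\|_p<1$, so $gS$ meets $hS$. Thus $F[x]$ vanishes outside a left translate of $SS^{-1}$. Each value $F[x](g)$ is $1$-Lipschitz in $x$, so $\Lip(F)\le(2\nu(SS^{-1}))^{1/q}$.

Now let $\Phi:X_p\to Y_q$ be a Lipschitz CNN. It is local, say with window $D$. The constant function $\Phi[0]$ lies in $Y_q$, so it is zero. Let $x\in\mathcal C_c$ and $k\ge1$. Since $G$ is not compact, there are $g_1,\dots,g_k$ for which the sets $g_i(\operatorname{supp}x)D$ are pairwise disjoint. By locality, $\Phi[\sum_ig_i\cdot x]=\sum_ig_i\cdot\Phi[x]$, and the summands have disjoint supports. Therefore
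\[
k^{1/q}\|\Phi[x]\|_q\le\Lip(\Phi)\,k^{1/p}\|x\|_p.
\]
Since $p>q$, letting $k\to\infty$ gives $\Phi[x]=0$. By the density of $\mathcal C_c$, we conclude that $\Phi=0$. \qed

\end{document}
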